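# On the convergence of the conditional ϵ–subgradient method with errors that need not tend to zero

Claude

*Autonomous unpublished manuscript*

We study the normalized conditional ϵ–subgradient method, with vanishing nonsummable steps, for a convex function on $\mathbb{R}^n$ whose set of minimum points is nonempty and bounded. The errors need not tend to zero, and the radii of the balls need not grow. Suppose that the inaccurate steps fill a vanishing part of each late unit stretch of the path. The method then converges if their total length, within the first $t$ units of the path, is $O(\sqrt t)$. For unrestricted errors and $n\ge2$ this order is the best possible. If the errors and their ratios to the radii are bounded, a weaker integral condition suffices for $n\ge 2$; it admits the order $\sqrt t\,(\ln t)^{1/n}$. This condition is also necessary under additional assumptions on the steps, the radii and the regularity of the errors.

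**Keywords:** conditional ϵ–subgradient, nondifferentiable optimization, nonvanishing errors, level sets.

## 1. Introduction

This paper concerns the accuracy which the subgradient method requires in order to minimize an arbitrary convex function $f:\mathbb{R}^n\to\mathbb{R}$ with a nonempty bounded set $M^*$ of minimum points. We write $f^*=\min f$, $B(x,r)$ for a closed Euclidean ball, and $\rho(x,S)$ for the distance from $x$ to a set $S$. The following notion is taken from [4, §I.10].

DEFINITION 1.1 *A vector $v$ is a conditional ϵ–subgradient of $f$ at $x$ with respect to $B(x,\delta)$, written $v\in\partial_\epsilon^{B(x,\delta)}f(x)$, if*
$$f(y)-f(x)\ge\langle v,y-x\rangle-\epsilon\quad\text{for all } y\in B(x,\delta).$$

The method has the form
$$x_{k+1}=x_k-\lambda_k v_k\|v_k\|^{-1},\qquad v_k\in\partial_{\epsilon_k}^{B(x_k,\delta_k)}f(x_k),\tag{1.1}$$
with $x_{k+1}=x_k$ if $v_k=0$. Throughout the paper,
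$$\lambda_k>0,\quad\lambda_k\to0,\quad t_k:=\sum_{i<k}\lambda_i\to\infty,\quad\epsilon_k\ge0,\quad\delta_k>0.\tag{1.2}$$
Y.A.M. Baghdadi [1, Theorem 3.1] proved that $\rho(x_k,M^*)\to0$ and $f(x_k)\to f^*$ if $\epsilon_k$ decreases to zero and $\delta_k=2t_k$ for $k\geq 1$. This extends the classical results for subgradients and ϵ–subgradients (see [4,13]).

We shall prove the same conclusion while allowing infinitely many steps in completely wrong directions. The difficulty is to prevent the iterates from escaping to infinity. Since $f$ need not be globally Lipschitzian, its valleys may narrow indefinitely, so that a correct step gains much less than a wrong one loses. We find two thresholds for the total length of the wrong steps. For unrestricted errors the threshold is $\sqrt t$. For bounded errors it is given by an integral test which depends on the dimension.

The closest general convergence results known to us are those of K.C. Kiwiel [8] (see also [3,10]). There, convergence of the whole sequence to $M^*$ is obtained for errors which tend to zero or satisfy a summability condition. Persistent additive errors are studied in [2,12,14], with conclusions depending on the error level and under assumptions such as compactness, a sharp minimum or Lipschitz continuity. M. Gösgens and B.P.G. Van Parys [6] allow an adversary to distribute a budget of errors. They consider Lipschitzian functions, a finite horizon, and unnormalized steps tuned to that budget. Our condition (A) below is of the Kushner–Clark type [9], and the necessity of such conditions in stochastic approximation is known [15]. The two thresholds, and the estimate for level sets behind the second one, appear to be new.

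The estimate for level sets is proved in §2 and the convergence theorem in §3. In §4 we show to what extent the assumptions are necessary. Some practical consequences are collected in §5.

## 2. A result concerning level sets

In this section $n\ge2$, and $f$ is a convex function such that, for some $r_0>0$,
$$f(0)=f^*=0,\qquad f(x)\ge\|x\|\quad\text{for }\|x\|\ge r_0.\tag{2.1}$$
The function $g(y)=\max_{B(y,1)}f$ is convex, and $g\ge f$. The next proposition compares $f$ with Moreau envelopes [11] of $g$.

PROPOSITION 2.1 *There exist $c_0>0$ and a positive nondecreasing sequence $m_j\to\infty$ $(j\ge j_0)$ with*
$$\sum_j(2^{-j}m_j)^{n/2}<\infty\tag{2.2}$$
*such that the functions $V_j(x)=\min_y\{g(y)+\|x-y\|^2/(36m_j)\}$ satisfy*
$$V_j(x)\le f(x)-\tfrac14\min\{f(x),m_j\}\quad\text{whenever } c_0\le f(x)\le2^j.\tag{2.3}$$

For a compact convex set $P$, put $\Phi(P)=\operatorname{vol}(P+B(0,1))$. Passing to the parallel body is a familiar device in the approximation of convex sets (cf. [5]). We need a version of it for flat sets.

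LEMMA 2.1 *Let $0\in Q\subset P\subset B(0,1)$ be compact convex sets, and let $h=\max_{p\in P}\rho(p,Q)$. Suppose that $|\langle e,p-p'\rangle|\le h/4$ for some unit vector $e$ and all $p,p'\in P$. Then $\Phi(P)-\Phi(Q)\ge\gamma_nh^{n/2}$, where $\gamma_n>0$ depends only on $n$.*

PROOF. We have $h\le1$ and may assume $h>0$. Take $p\in P$ with $\rho(p,Q)=h$. The projection of $p-Q$ onto $e^\perp$ is convex and lies at distance at least $3h/4$ from the origin. Hence there is a unit vector $u\perp e$ with $\langle u,p-q\rangle\ge3h/4$ for all $q\in Q$.

Consider the points $X=p+au+se+w$, where $w\perp u,e$ and
$$a\ge0,\quad|s|\le\tfrac12,\quad1-\tfrac h4\le a^2+s^2\le1-\tfrac h8,\quad\|w\|^2\le\tfrac h8.$$
They belong to $P+B(0,1)$. Since $a\ge1/2$, for every $q\in Q$ we have
$$\|X-q\|^2\ge a^2+s^2+2a\langle u,p-q\rangle+2s\langle e,p-q\rangle\ge1-\tfrac h4+\tfrac{3h}4-\tfrac h4>1.$$
Thus they do not belong to $Q+B(0,1)$. For each $s$, the number $a$ ranges over an interval of length at least $h/16$, and $w$ ranges over an $(n-2)$–dimensional ball of radius $\sqrt{h/8}$. This gives the required volume. ∎

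PROOF OF PROPOSITION 2.1. Let $G=\max_{B(0,2)}f$, and choose $c_0=2^{j_0-1}\ge\max\{1,r_0,2G\}$. For $c\ge c_0$ put
$$D_c=\{x\mid f(x)\le c\},\qquad P_c=c^{-1}D_c.$$
By (2.1), $0\in P_c\subset B(0,1)$. By convexity, $P_c$ decreases as $c$ increases. Therefore the nonnegative numbers $\Delta_j=\Phi(P_{2^{j-1}})-\Phi(P_{2^{j+1}})$, $j\ge j_0$, have a finite sum.

First, we show that if $f(x)=c\in[2^{j-1},2^j]$, then some $y$ satisfies
$$g(y)\le c,\qquad\|x-y\|\le d_j:=C\big(2^{j/2}+2^j\Delta_j^{2/n}\big),\tag{2.4}$$
where $C>0$ is independent of $x$ and $j$. If $D_c$ contains a ball $B(b,\sqrt c)$, take $y=x+(b-x)/\sqrt c$. Then $B(y,1)\subset D_c$ and $\|x-y\|\le2\sqrt c$.

Suppose there is no such ball. By John's theorem [7], $D_c$ contains an ellipsoid whose $n$–fold dilation about its centre contains $D_c$. Its least semiaxis is smaller than $\sqrt c$, so $P_c$ has width at most $2n/\sqrt c$ in some direction. Put $h=\max_{p\in P_c}\rho(p,P_{2c})$. Either $h<8n/\sqrt c$, or Lemma 2.1 gives $\gamma_nh^{n/2}\le\Delta_j$.

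Choose $q\in P_{2c}$ with $\|x-cq\|\le ch$, and put $y=(c-G)q$ and $s=(c-G)/(2c)\in(0,\frac12]$. For $\|w\|\le1$,
$$f(y+w)\le sf(2cq)+(1-s)f\big(w/(1-s)\big)\le2cs+G=c.$$
Since $\|x-y\|\le ch+G$, we obtain (2.4).

Now let $m_j=\sum_{i=j_0}^jd_i$. The sequence $2^{-j}m_j$ is the convolution of $\{2^{-i}d_i\}\in\ell^{n/2}$ with a summable geometric sequence. As $n/2\ge1$, (2.2) follows.

Finally, let $c_0\le c=f(x)\le2^j$ and $\mu=\min\{c,m_j\}$. By (2.4), there is $y$ with $g(y)\le c$ and $\|x-y\|\le m_j$. Both points lie in $B(0,c)$, so $\|x-y\|\le2\mu$. The point $y'=(1-\mu/c)y$ satisfies
$$\|x-y'\|\le3\mu,\qquad g(y')\le c-\mu+\mu G/c\le c-\mu/2.$$
Hence $V_j(x)\le c-\mu/2+\mu^2/(4m_j)\le c-\mu/4$. ∎

## 3. Convergence of the minimization method

For a set $K$ of indices and for $\eta>0$, define
$$\Lambda_K(t)=\sum_{k\in K,\ t_k\le t}\lambda_k,$$
$$K(\eta)=\{k\mid\epsilon_k>\eta\min\{1,\delta_k\}\},\qquad J(\eta)=\{k\mid\epsilon_k>\eta\delta_k\}.$$

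THEOREM 3.1 *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, with $M^*$ nonempty and bounded, and let $\{x_k\}$ satisfy (1.1), (1.2). Assume that*

(A) *$\lim_{t\to\infty}\big[\Lambda_{K(\eta)}(t+1)-\Lambda_{K(\eta)}(t)\big]=0$ for every $\eta>0$,*

*and that at least one of the following conditions holds:*

(B) *$n\ge2$, the sequences $\{\epsilon_k\}$ and $\{\epsilon_k/\delta_k\}$ are bounded, and*
$$\int_1^\infty\left(\frac{\sqrt t}{1+\Lambda_{J(\eta)}(t)}\right)^{n}\frac{dt}t=\infty\quad\text{for every }\eta>0;$$

(C) *$\liminf_{t\to\infty}\Lambda_{K(\eta)}(t)/\sqrt t<\infty$ for every $\eta>0$.*

*Then*
$$\lim_{k\to\infty}\rho(x_k,M^*)=0\quad\text{and}\quad\lim_{k\to\infty}f(x_k)=f^*.\tag{3.1}$$

Under the assumptions of [1], every $K(\eta)$ is finite, so (A) and (C) hold. They also hold if $\sum\lambda_k\epsilon_k/\min\{1,\delta_k\}<\infty$, since every $\Lambda_{K(\eta)}$ is then bounded.

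As $M^*$ is bounded, $f$ grows at least linearly at infinity. We may therefore obtain (2.1) by translating, subtracting $f^*$, and multiplying $f$, $v_k$ and $\epsilon_k$ by one positive constant. These operations preserve (1.1) and the hypotheses, and we assume (2.1) in the rest of this section. The proof uses two lemmas, the first of which adapts the classical inscribed ball argument (cf. [1,4,13]).

LEMMA 3.1 *If $\lambda_k\le r$ and*
$$\max_{B(y,r)}f+\epsilon_k\max\{1,(\|x_k-y\|+r)/\delta_k\}<f(x_k),$$
*then $\|x_{k+1}-y\|^2\le\|x_k-y\|^2-r\lambda_k$.*

PROOF. For every $y'\in\mathbb{R}^n$,
$$\langle v_k,y'-x_k\rangle\le f(y')-f(x_k)+\epsilon_k\max\{1,\|y'-x_k\|/\delta_k\}.\tag{3.2}$$
Inside $B(x_k,\delta_k)$ this is Definition 1.1. Outside, apply the definition at the point of $[x_k,y']$ at distance $\delta_k$ from $x_k$, and use convexity.

Thus $\langle v_k,y'-x_k\rangle<0$ on $B(y,r)$, and in particular $v_k\ne0$. Taking $y'=y+rv_k/\|v_k\|$ gives $\langle v_k,x_k-y\rangle>r\|v_k\|$. Hence $\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2r\lambda_k+\lambda_k^2$. ∎

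We shall repeatedly use the fact that, for $k\notin K(\eta)$ and $s\ge0$,
$$\epsilon_k\max\{1,s/\delta_k\}\le\eta\max\{1,s\}.\tag{3.3}$$

LEMMA 3.2 *If (A) holds and $\{x_k\}$ has a bounded subsequence, then (3.1) holds.*

PROOF. Write $\rho_k=\rho(x_k,M^*)$, and choose $R\ge3$ such that $\rho_k\le R-1$ infinitely often. Fix $a\in(0,1)$ and put $c=\inf\{f(x)\mid\rho(x,M^*)\ge a\}>0$. Choose $r\in(0,1]$ such that $f\le c/2$ on $M^*+B(0,r)$. Let $K=K(c/(4R+4))$ and $\beta=r/(2R)$. We consider only indices so large that $\lambda_k\le\min\{a,r\}$.

If $k\notin K$ and $a\le\rho_k\le R$, apply (3.3) and Lemma 3.1 with $y$ the point of $M^*$ nearest to $x_k$. This gives $\rho_{k+1}^2\le\rho_k^2-r\lambda_k$, and so $\rho_{k+1}\le\rho_k-\beta\lambda_k$. For every $k$ we have $\rho_{k+1}\le\rho_k+\lambda_k$.

Covering $[t_l,t_m]$ by unit intervals, we obtain from (A), for all large $l$ and all $m>l$,
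$$2\sum_{l\le k<m,\ k\in K}\lambda_k\le a+\tfrac\beta2(t_m-t_l).$$
Consequently,
$$\rho_m\le\rho_l+a-\tfrac\beta2(t_m-t_l)\quad\text{if } a\le\rho_k\le R\text{ for } l\le k<m.\tag{3.4}$$

Start at a large $l$ with $\rho_l\le R-1$. By (3.4), the sequence $\rho_k$ falls below $a$ without first exceeding $R$. Every later excursion into $[a,\infty)$ starts below $2a$ and, by (3.4), stays below $3a$. Since $a$ was arbitrary, $\rho_k\to0$. The continuity of $f$ and the compactness of $M^*$ give $f(x_k)\to f^*$. ∎

PROOF OF THEOREM 3.1. By Lemma 3.2, it suffices to derive a contradiction from $\|x_k\|\to\infty$.

*Case (C).* Let $K=K(1/2)$ and $\Lambda=\Lambda_K$, and fix any $r>0$. By (2.1), (3.3) and Lemma 3.1 with $y=0$, there is $l$ such that
$$\|x_{k+1}\|^2\le\|x_k\|^2-r\lambda_k\quad\text{for } k\ge l,\ k\notin K.$$
For $t\ge t_l$, let $N$ be the first index with $t_N>t$. Then $\|x_k\|\le\|x_l\|+\Lambda(t)$ for $l\le k\le N$. Summing the increments of $\|x_k\|^2$, we get
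$$r\big(t-t_l-\Lambda(t)\big)\le\|x_l\|^2+2\Lambda(t)\big(\|x_l\|+\Lambda(t)\big).$$
Hence $\liminf\Lambda(t)^2/t\ge r/2$. As $r$ was arbitrary, this contradicts (C).

*Case (B).* Let $E$ bound both $\epsilon_k$ and $\epsilon_k/\delta_k$. Put $J=J(1/16)$, $\Lambda=\Lambda_J$ and $c_1=\max\{c_0,8(E+1)\}$. Choose $l$ such that $\lambda_k\le1$ and $f(x_k)\ge c_1$ for $k\ge l$. Take $j$ so large that $m_j\ge c_1$ and $g(x_l)\le2^{j-2}$, and write $m=m_j$, $V=V_j$.

We claim that, if $k\ge l$ and $V(x_k)\le2^{j-1}$, then
$$V(x_{k+1})-V(x_k)\le\begin{cases}-\lambda_k/(36m)&\text{if } k\notin J,\\(2E+1)\lambda_k&\text{if } k\in J.\end{cases}\tag{3.5}$$
Put $c=f(x_k)$ and $\mu=\min\{c,m\}\ge8(E+1)$. We have $V(x_k)\le c-\mu/4$. This follows from (2.3) if $c\le2^j$, and from $V(x_k)\le c/2$ otherwise. Let $y$ attain the minimum defining $V(x_k)$, and let $s=\|x_k-y\|$. Then
$$c-g(y)\ge\frac\mu4+\frac{s^2}{36m}.\tag{3.6}$$
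Moreover, $\mu/8+s^2/(36m)\ge s/16$. For $\mu=m$ this follows from the arithmetic–geometric mean inequality. For $\mu=c$ it holds because $x_k,y\in D_c$, so that $s\le2c$. Therefore
$$c-g(y)\ge E+1+s/16>E+(s+1)/16.$$
If $k\notin J$, Lemma 3.1 now applies with $r=1$ and yields
$$V(x_{k+1})\le g(y)+\frac{s^2-\lambda_k}{36m}=V(x_k)-\frac{\lambda_k}{36m}.$$
If $k\in J$ and $s\ge36Em$, then (3.6) gives $c-g(y)>E+E(s+1)$, and the same conclusion holds. If $k\in J$ and $s<36Em$, then
$$V(x_{k+1})\le g(y)+\frac{(s+\lambda_k)^2}{36m}\le V(x_k)+(2E+1)\lambda_k.$$
This proves (3.5).

Suppose that $t\ge t_l$ and $(2E+1)\Lambda(t)\le2^{j-2}$, and let $N$ be the first index with $t_N>t$. Since $V(x_l)\le g(x_l)\le2^{j-2}$, induction with (3.5) shows that $V(x_k)\le2^{j-1}$ for $l\le k\le N$, and
$$0\le V(x_N)\le2^{j-1}-\frac{t-t_l-\Lambda(t)}{36m_j}.$$
For large $j$ this forces $t<T_j:=19\cdot2^jm_j$. Thus $\Lambda(T_j)>2^{j-2}/(2E+1)$ for all large $j$. With constants independent of $j$, we obtain
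$$\int_{T_j}^{T_{j+1}}\frac{t^{n/2-1}\,dt}{(1+\Lambda(t))^n}\le C2^{-jn}T_{j+1}^{n/2}\le C'\big(2^{-j-1}m_{j+1}\big)^{n/2}.$$
By (2.2), the integral in (B) converges for $\eta=1/16$, which is a contradiction. ∎

## 4. Sharpness of the conditions

THEOREM 4.1 *Let $n\ge2$, and let (1.2) hold.*

(a) *If (A) fails, there are a convex $f$ with $M^*=\{0\}$ and a sequence (1.1) which does not tend to $0$.*

(b) *Let $\{\lambda_k\}$, $\{\delta_k\}$ and a set $K$ with $\Lambda_K(t)/\sqrt t\to\infty$ be given. Then there are errors $\epsilon_k$ vanishing outside $K$, a convex $f$ with $M^*=\{0\}$, and a sequence (1.1) with $\|x_k\|\to\infty$.*

(c) *Let $\inf_k\delta_k>0$. Suppose that, for some $\eta>0$, the function $\Lambda=\Lambda_{J(\eta)}$ satisfies*
$$\sup_k\lambda_k\Lambda(t_k)<\infty,\qquad\Lambda(t)\ge\sqrt t\,\psi(t)\quad\text{for large } t,\tag{4.1}$$
*where $\psi$ is positive and nondecreasing and $\int_1^\infty\psi(t)^{-n}\,dt/t<\infty$. Then there are a convex $f$ with $M^*=\{0\}$ and a sequence (1.1) with $\|x_k\|\to\infty$.*

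PROOF. Put $\lambda^*=\max_k\lambda_k$. An exact subgradient is always permitted in (1.1). In (a) and (b) we write $x=(u,z)\in\mathbb{R}\times\mathbb{R}^{n-1}$, and we always select a subgradient of $\|z\|$ of norm one.

**(a)** There are $\eta,b>0$ such that, for $K=K(\eta)$, we have $\Lambda_K(t+1)-\Lambda_K(t)\ge b$ for arbitrarily large $t$. Let $m=2(1+\lambda^*)/b$ and $f=\kappa(|u|+m\|z\|)$, where $\kappa>0$ is so small that $f$ has Lipschitz constant at most $\eta/2$.

If $k\in K$ and $\|x_k\|\le1$, then $f-f(x_k)\ge-\frac\eta2\min\{1,\delta_k\}$ on $B(x_k,\delta_k)$. We may therefore take for $v_k$ a small positive multiple of $(-1,0)$, which increases $u$ by $\lambda_k$. At all other steps we use an exact subgradient, which changes $u$ by at most $\lambda_k/m$. If $x_k\to0$, then $u$ increases by at least $b/2$ over arbitrarily late blocks of steps, which is impossible.

**(b)** For large $j$ put $T_j=\sup\{t\mid\Lambda_K(t)\le2^{j+3}\}$ and $m_j=1+\sqrt{T_j}$. Then $m_j$ is nondecreasing and $m_j=o(2^j)$. Choose $j_0\ge1$ such that $m_j\lambda^*\le2^j$ and $(T_j+\lambda^*)/m_j\le2^j$ for $j\ge j_0$. The function
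$$f(u,z)=\max\Big\{|u|,\ \|z\|,\ \sup_{i\ge j_0}4^i\big(u-2^i+m_i\|z\|\big)\Big\}$$
is finite and convex, and $M^*=\{0\}$.

Let $j\geq j_0$, $u\ge2^{j+1}$ and $\|z\|\le\lambda^*$. The term with index $j$ is at least $4^ju/2$, whereas $|u|$, $\|z\|$ and the terms with $i<j$ are at most $4^{j-1}u$. So the maximum is attained at some $i\ge j$. An exact step using this term changes $u$ by at most $\lambda_k/m_j$ and preserves $\|z\|\le\lambda^*$.

Start at $(2^{j_0+2},0)$. Take such exact steps outside $K$, and take $v_k=(-1,0)$ on $K$. The latter is permitted for sufficiently large $\epsilon_k$. Put $A_k=u_0+\sum_{i<k,\,i\in K}\lambda_i$, and define $j(k)$ by $2^{j(k)+2}\le A_k<2^{j(k)+3}$.

We show by induction that $u_k\ge A_k/2$. An exact step $i$ with $j(i)=j$ has $t_i\le T_j$. Hence, if the assertion holds up to $k$, the exact steps with indices at most $k$ decrease $u$ by at most
$$\sum_{j=j_0}^{j(k)}\frac{T_j+\lambda^*}{m_j}\le2^{j(k)+1}\le A_k/2.$$
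This gives the assertion for $k+1$. Thus $u_k\to\infty$.

**(c)** We construct a valley whose direction turns slowly as it recedes from the origin. Write $x=(y,z)$, where $y=(u,w)\in\mathbb{R}\times\mathbb{R}^{n-2}$ and $z\in\mathbb{R}$. Put $J=J(\eta)$, $R_j=8^j$ and $b_j=1/\psi(R_j)$. Then $b_j$ is nonincreasing and $\sum b_j^n<\infty$. Below, $C$ denotes constants independent of $j$, $k$ and the starting index $j_0$.

*Step 1: the directions.* Choose a nonincreasing sequence $\beta_j$ with $\beta_j/b_j\to\infty$ and $\sum\beta_j^n<\infty$. Since $jb_j^n\to0$, one can take $\beta_j^n=\sum_pb_{\max\{j,i_p\}}^n$ with $i_p$ increasing fast enough. Let $N_p$ be the number of $j$ with $\beta_j>2^{-p-1}$. Then $\sum_p2^{-pn}N_p<\infty$.

A *sweep* of mesh $2^{-p}$ is a path along the edges of the grid $2^{-p}\mathbb{Z}^{n-2}\cap[0,1]^{n-2}$ which visits every node once and joins two corners of the cube. The usual back-and-forth path provides a sweep starting at any corner. For $n=2$, a sweep is a single edge reduced to a point. In all cases a sweep has at least $2^{p(n-2)}$ edges.

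For $p=1,2,\ldots$ in succession, concatenate $S_p=1+\lceil2^{-p(n-2)}N_p\rceil$ sweeps of mesh $2^{-p}$. Let $I_j=[\xi_j,\xi_{j+1}]$ be the $j$th edge and $\alpha_j$ its mesh. Let $\ell_j$ be $1$ plus the sum of the squared meshes of the sweeps up to and including that of $I_j$.

We have $\sum S_p4^{-p}<\infty$. Also, if $\alpha_j=2^{-p-1}$ with $p\ge1$, then $j>N_p$, so $\beta_j\le\alpha_j$. Hence
$$1<\ell_j\le L<\infty,\qquad\alpha_j/2\le\alpha_{j+1}\le\alpha_j,\qquad b_j/\alpha_j\to0.$$

*Step 2: the function.* Put $\theta(\xi)=(1,\xi)/\|(1,\xi)\|$. There is $\nu\in(0,1)$ such that
$$\nu\|\xi-\zeta\|^2\le1-\langle\theta(\xi),\theta(\zeta)\rangle\le\|\xi-\zeta\|^2\quad\text{for }\xi,\zeta\in[-1,2]^{n-2}.$$
Let $\gamma=\nu/(13L)$ and $c_j=\gamma\alpha_j^2R_j$, so that $c_{j+1}\ge2c_j$. Choose $\omega_j\to0$ with $\omega_j\ge\max\{b_j/\alpha_j,1/j\}$ and $\omega_{j+1}\ge\omega_j/2$. The numbers $m_j=\omega_jc_j$ are nondecreasing, tend to infinity, and satisfy $m_j\ge\gamma b_j\alpha_jR_j$.

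Take $j_0\ge2$ so large that $R_{j_0}>2\lambda^*$, that the second inequality of (4.1) holds for $t\ge R_{j_0}$, and that $L\le m_i\le c_i/(2+2\lambda^*)$ for $i\ge j_0$. Define
$$F(y,z)=\max\Big\{\|y\|,\ |z|,\ \sup_{i\ge j_0,\ \xi\in I_i}\big[\ell_i\langle\theta(\xi),y\rangle-c_i+m_i|z|\big]\Big\}.$$
On a bounded set, only finitely many $i$ give nonnegative terms. Thus $F$ is finite and convex, and its only minimum point is $0$. For $j\ge j_0$ let
$$U_j=\{(u,w)\mid R_j/2\le u\le9R_j,\ \rho(w/u,I_j)\le\gamma\alpha_j\}.$$
We claim that, for $y\in U_j$ and $|z|\le\lambda^*$, the value $F(y,z)$ is attained by a term $(i,\xi)$ with
$$j-1\le i\le j+C,\qquad\|\xi-\xi_j\|\le C\alpha_j.\tag{4.2}$$

Put $\zeta=w/u$, and note that $R_j/2\le\|y\|\le CR_j$. The best term with index $j$ is at least
$$\|y\|(\ell_j-3L\gamma\alpha_j^2)>\|y\|(\ell_j-\nu\alpha_j^2/4)>\max\{\|y\|,|z|\}.$$
The term $(i,\xi)$ is at most $\|y\|(\ell_i-\nu\|\xi-\zeta\|^2)-c_i/2$. A maximizing term therefore satisfies
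$$\nu\|\xi-\zeta\|^2+\frac{c_i}{2\|y\|}<\ell_i-\ell_j+\frac{\nu\alpha_j^2}4.\tag{4.3}$$
This excludes earlier sweeps, for which $\ell_i-\ell_j\le-\alpha_j^2$. It also excludes $i\le j-2$ in the same sweep, since then $I_i$ and $I_j$ are disjoint grid edges and $\|\xi-\zeta\|\ge\alpha_j/2$.

For $i\ge j$ we have $\ell_i-\ell_j\le(i-j)\alpha_j^2$ and $c_i\ge2^{i-j}c_j$. So (4.3) gives $2^{i-j}\le C(i-j+1)$, that is, $i\le j+C$. Applying (4.3) again gives $\|\xi-\zeta\|\le C\alpha_j$, and (4.2) follows.

*Step 3: the iterates.* Let $f=\kappa F$. The constant $\kappa>0$ does not affect the iterates and will be chosen last. Put $Y_j=R_j(1,\xi_j)$ and $x_0=(Y_{j_0},0)$. Let $s_k=1$ if $z_k\ge0$, and $s_k=-1$ otherwise.

We divide the iterations into phases $j=j_0,j_0+1,\ldots$. Let $y^j$ be the value of $y$ at the start of phase $j$, and let $d_j$ be the unit vector from $y^j$ towards $Y_{j+1}$. In this phase take
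$$v_k=\begin{cases}\kappa\,(\ell_i\theta(\xi),\,m_is_k)&\text{if } k\notin J,\\ \kappa\,(-d_j,\,s_k)/\sqrt2&\text{if } k\in J,\end{cases}$$
where $(i,\xi)$ is a maximizing term at $x_k$. The first choice is an exact subgradient. The phase ends as soon as the sum of $\lambda_k/\sqrt2$ over its steps in $J$ reaches $\|Y_{j+1}-y^j\|$. This happens because $\Lambda(t)\to\infty$.

Each step changes $z$ in the direction $-s_k$ by an amount between $\lambda_k/2$ and $\lambda_k$. Hence
$$|z_{k+1}|\le\max\{|z_k|-\lambda_k/2,\ \lambda_k\},\tag{4.4}$$
and in particular $|z_k|\le\lambda^*$.

We must check that $y_k\in U_j$ throughout phase $j$. Introduce the norms
$$|(u,w)|_j=\max\{|u|,\ \|w-u\xi_j\|/\alpha_j\},$$
which satisfy $|\cdot|_{j+1}\le4|\cdot|_j$. A point of $[Y_j,Y_{j+1}]$ has the form $u'(1,\zeta')$ with $R_j\le u'\le8R_j$ and $\zeta'\in I_j$. If $(u,w)$ is within $\gamma R_j/4$ of it in the norm $|\cdot|_j$, then $\|w-u\zeta'\|\le\gamma\alpha_jR_j/2$, and so $(u,w)\in U_j$.

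Assume inductively that $|y^i-Y_i|_i\le\gamma R_i/8$ for $j_0\le i\le j$. For any step $k$ of phase $j$, the definition of the phases gives $\Lambda(t_k)\le CR_j$. By (4.1), it follows that
$$t_k\le R_j+CR_j^2b_j^2.$$
During the phase, $y$ is a point of $[y^j,Y_{j+1}]$ plus a vector $e$. This vector consists of the displacements due to the exact steps and, at the end, an overshoot of length at most $\lambda^*$. By (4.2), an exact step from $U_j$ contributes at most $C\lambda_k/m_{j-1}$ to $|e|_j$. Thus, as long as the preceding iterates of the phase lie in $U_j$,
$$|e|_j\le C\,\frac{R_j+R_j^2b_j^2}{m_{j-1}}+\frac C{\alpha_j}\le CR_j\Big(\frac1{m_{j-1}}+\frac{b_j}{\alpha_j}+\frac1{\alpha_jR_j}\Big).$$
The expression in parentheses tends to zero, so $|e|_j\le\gamma R_j/8$ if $j_0$ is large enough. Consequently $y$ remains in $U_j$, and $|y^{j+1}-Y_{j+1}|_{j+1}\le\gamma R_j/2\le\gamma R_{j+1}/8$. This completes the induction and shows that $\|x_k\|\to\infty$.

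*Step 4: the steps in $J$ are permitted.* By (4.4) and induction, for every $k\ge1$ there is $p<k$ with $|z_k|\le\lambda_p-(t_k-t_{p+1})/2$. Hence $|z_k|\le\lambda_p$ and $\Lambda(t_k)\le\Lambda(t_p)+3\lambda^*$. By (4.1), the numbers $|z_k|\Lambda(t_k)$ are bounded.

If $k$ belongs to phase $j>j_0$, then $\Lambda(t_k)\ge\|Y_j-y^{j-1}\|\ge R_j/2$. So (4.2) gives
$$F(x_k)-F(y_k,0)\le m_i|z_k|\le CR_j|z_k|\le H$$
in all phases, with $H$ independent of $k$. Moreover, $F(y,z)\ge F(y,0)$, and $F(\cdot,0)$ has Lipschitz constant at most $L$. For $k\in J$ and $x\in B(x_k,\delta_k)$, we conclude that
$$f(x)-f(x_k)-\langle v_k,x-x_k\rangle\ge-\kappa\big(H+(L+1)\delta_k\big).$$
Since $\inf\delta_k>0$, we can choose $\kappa$ so that the right-hand side is at least $-\eta\delta_k>-\epsilon_k$ for all $k\in J$. ∎

Call the parameters $\{\lambda_k\},\{\epsilon_k\},\{\delta_k\}$ *admissible* if (3.1) holds for every convex $f$ on $\mathbb{R}^n$ with nonempty bounded $M^*$ and every sequence (1.1).

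COROLLARY 4.1 *Let $n\ge2$, and let (1.2) hold.*

(i) *If $\{\epsilon_k\}$ is bounded and $\epsilon_k/\delta_k\to0$, the parameters are admissible if and only if (A) holds. This covers all bounded errors with the radii of [1].*

(ii) *Given $\{\lambda_k\}$, $\{\delta_k\}$ and a set $K$, the parameters are admissible for all errors vanishing outside $K$ if and only if*
$$\Lambda_K(t+1)-\Lambda_K(t)\to0\quad\text{and}\quad\liminf_{t\to\infty}\Lambda_K(t)/\sqrt t<\infty.$$

(iii) *Let $\lambda_k=O(k^{-1/2})$, $\inf\delta_k>0$ and $\sup\epsilon_k<\infty$. Suppose that each function $1+\Lambda_{J(\eta)}(t)/\sqrt t$, $t\ge1$, lies between two positive multiples of a nondecreasing function. Then the parameters are admissible if and only if (A) and (B) hold.*

PROOF. Sufficiency follows from Theorem 3.1. In (i) every $J(\eta)$ is finite, and in (ii) every $K(\eta)$ is contained in $K$.

The necessity of (A) is Theorem 4.1(a). In (ii), apply it with $\epsilon_k=1$ on $K$, and use Theorem 4.1(b) for the second condition. In (iii) we have $\lambda_k\Lambda_{J(\eta)}(t_k)\le\lambda_kt_{k+1}=O(1)$. If the integral in (B) converges, the nondecreasing function in the hypothesis tends to infinity, and a small multiple of it serves as $\psi$ in Theorem 4.1(c). ∎

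We do not know an exact criterion for all bounded errors without the additional assumptions in (i) or (iii).

## 5. Remarks on the implementation of the method

1) Let $n\ge2$, $\lambda_k=(k+1)^{-1/2}$, $\delta_k=1$ and $b\in\mathbb{R}$. Suppose that errors occur only on the set
$$K=\{\lfloor i^{4/3}(\ln i)^{-4b/3}\rfloor\mid i\ge2\}.$$
The number of its elements up to $k$ is of order $k^{3/4}(\ln k)^b$, so $\Lambda_K(t)$ is of order $\sqrt t\,(\ln t)^b$. Its gaps tend to infinity, so (A) holds. By Theorems 3.1 and 4.1, arbitrary errors on $K$ are tolerated exactly when $b\le0$, while the errors $\epsilon_k=1$ on $K$ are tolerated exactly when $b\le1/n$.

2) In [1, Proposition 2.1], $v_k$ is computed by Shor's algorithm with accuracy $\epsilon_k/(2\delta_k)$, using a Lipschitz constant of $f$ on $B(x_k,1)$. One may keep $\delta_k=1$ and let $\epsilon_k\to0$, so that this accuracy need not be refined by the factor $1/t_k$. Moreover, on any set $K$ satisfying the two conditions of Corollary 4.1(ii), the Lipschitz constant may be wrong or the computation may be abandoned. Indeed, every vector is a conditional $\epsilon_k$–subgradient for some $\epsilon_k$, and (A) and (C) remain valid.

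3) If $f$ is globally Lipschitzian, (A) alone is sufficient. Assume (2.1), and let $L$ be the Lipschitz constant. For $k\notin K(1/2)$ and large $\|x_k\|$, inequality (3.2) gives $\|v_k\|\le L+\frac12$ and $\langle v_k,x_k\rangle\ge\|x_k\|/2$. Hence $\|x_{k+1}\|\le\|x_k\|-\lambda_k/(4L+2)$. Since (A) implies $\Lambda_{K(1/2)}(t)=o(t)$, the iterates cannot tend to infinity, and Lemma 3.2 applies.
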